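# Learning in Repeated Large Games: A Short Proof of the Accommodation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehrer and Smorodinsky (1997) showed that a belief which accommodates the true distribution weakly merges to it. We derive this from one elementary inequality, applied twice. We then prove their convergence theorem for discounted games with independent types and finite action sets: if the prior distribution of play accommodates the realized one, Bayesian equilibrium play eventually resembles a Nash equilibrium of the realized game. The proof makes no use of subjective equilibria. Two examples show that the printed versions of the parametric and game theorems need conditions that the original proofs use tacitly.

## 1. INTRODUCTION

Suppose that the players of a repeated game are drawn independently from large populations of types. The selected types typically have prior probability zero, and the true distribution of play need not be absolutely continuous with respect to the prior one. The results of Blackwell and Dubins (1962) and Kalai and Lehrer (1993a) then do not apply. Learning may still occur, as it does for an observer who has a uniform prior on the bias of a coin.

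Lehrer and Smorodinsky (1997), henceforth LS, explained this by the notion of *accommodation*. A belief accommodates the truth if it gives positive weight to components whose forecasts are nearly correct, while the remainder splits into finitely many components that err on a positive fraction of the dates. Their Theorem A says that such a belief weakly merges to the truth, and Theorem B is its parametric form. Theorem C deduces convergence to equilibrium.

The LS proof of Theorem A uses a strong law for uncorrelated variables and three lemmas, two of which draw on Kalai and Lehrer (1994) and Lehrer and Smorodinsky (1996). Their proof of Theorem C passes through approximate subjective equilibria and a proposition of Kalai and Lehrer (1993b). We know of no other proof. Two observations remove this apparatus.

First, a forecast error of size $\Delta$ costs a factor $e^{-\Delta^2}$ in likelihood, up to an overall random constant, and this holds along any set of dates selected in advance of the outcomes. Applied to all dates, this bound eliminates the separated components. Applied to the dates on which the belief itself errs, it shows that there are only finitely many of them. Thus one estimate does both halves of the work.

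Second, the limiting equilibrium need not be constructed. It is the limit of the strategies that an outside observer attributes to the players.

Theorem A is proved exactly as LS state it. Theorems B and C are false if read literally, and we prove them under the two conditions that the LS arguments use.

1. The *mixture* over a neighborhood of the true parameter must be near the truth. If only each member is near, as in the printed definition, the conclusions can fail. We show that they still hold for almost every parameter.
2. In Theorem C the action sets must be finite. With countable action sets the realized game may have no equilibrium. We show that, for bounded payoffs, play still approaches approximate equilibria.

Section 2 gives the model, Section 3 states the merging theorems, Section 4 proves them, and Section 5 treats games. The counterexamples and the two supplementary results are in the Appendix. The main proofs do not depend on it.

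Several ingredients are classical. The square root of the likelihood ratio, which LS also use, goes back to Kakutani (1948) and Kabanov, Liptser, and Shiryaev (1977). For the set of all dates our lemma is known: it follows from Vovk (2009, Theorem 2). Its proof combines an inequality of Le Cam (1973) with that of Ville (1939). The comparison of exponential rates is taken from LS and has counterparts in Schwartz (1965) and Walker (2004). That forecasts merge when one-step likelihood ratios tend to 1 is due to Kalai and Lehrer (1994); we obtain it from the same lemma.

On the game side, the observer's strategies come from the averaging of Kuhn (1953). Following expectations to their limit is the approach of Jordan (1995), and the role of common, independent beliefs off the path is familiar from Fudenberg and Levine (1993). For related work on merging see Sorin (1999) and Noguchi (2015).

## 2. THE MODEL

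### 2a. *The Game*

Player $i=1,\dots,n$ privately learns a type $t_i$, drawn from a probability space $(T_i,\nu_i)$. The draws are independent, with joint law $\nu$ on $T=\prod_iT_i$. The action set $A_i$ is finite, except in the Appendix, and $A=\prod_iA_i$. Actions are publicly observed. Type $t_i$ values a path $(a^1,a^2,\dots)$ at $\sum_s\lambda_i^su_i^{t_i}(a^s)$, where $0<\lambda_i<1$.

### 2b. *Strategies and Equilibria*

A strategy $\sigma_i$ assigns a lottery $\sigma_i(h)$ on $A_i$ to every finite history $h$, including the empty one. A profile $\sigma$ induces a distribution $\mu_\sigma$ on $A^\infty$.

A strategy plan $f_i$ measurably assigns a strategy $f_i^{t_i}$ to each type. We write $f^t=(f_1^{t_1},\dots,f_n^{t_n})$ and $\mu_f=\int\mu_{f^t}\,d\nu(t)$. Averaging over $t_{-i}$ alone gives $\mu_{f|t_i}$, the belief of type $t_i$.

The profile $f$ is a *Nash equilibrium* if every $f_i^{t_i}$ is a best response of type $t_i$ to $f_{-i}$. Given $t$, a *complete information Nash equilibrium* (CINE) is a Nash equilibrium of the repeated game with payoffs $u_1^{t_1},\dots,u_n^{t_n}$.

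### 2c. *Induced Strategies and Their Distance*

The continuation of $\sigma$ after $h$ is denoted $\sigma|_h$, and $\omega^s$ denotes the first $s$ action profiles of a path $\omega$. A profile $\sigma$ *plays $(\varepsilon,l)$-like* $\sigma'$ if $|\mu_\sigma(B)-\mu_{\sigma'}(B)|<\varepsilon$ for all $B\subseteq A^l$.

## 3. WEAK MERGING OF MEASURES

Let $\mathscr P_0=\{\Omega\},\mathscr P_1,\mathscr P_2,\dots$ be successively finer countable measurable partitions of a measurable space $\Omega$. Let $P_s$ be the atom of $\mathscr P_s$ containing the realized point. The true measure is $\mu$, and "a.s." refers to it. For a probability measure $\kappa$ put

$$
r_s(\kappa)=\frac{\kappa(P_s\mid P_{s-1})}{\mu(P_s\mid P_{s-1})},\qquad
\Delta_s(\kappa)=\sup_B\big|\kappa(B\mid P_{s-1})-\mu(B\mid P_{s-1})\big|,
$$

where $B$ ranges over unions of atoms of $\mathscr P_s$. If $\kappa(P_{s-1})=0$, so that $\kappa$ has been refuted, set $r_s(\kappa)=0$ and $\Delta_s(\kappa)=1$. In all cases, a.s.,

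$$
\frac{\kappa(P_s)}{\mu(P_s)}=\prod_{k\le s}r_k(\kappa).\tag{1}
$$

**DEFINITION 3.1.** A belief $\tilde\mu$ *weakly merges* to $\mu$ if $\Delta_s(\tilde\mu)\to0$ a.s. It *merges at horizon $l$* if the same holds with $B$ ranging over unions of atoms of $\mathscr P_{s-1+l}$.

**DEFINITION 3.2.** For $0<\varepsilon<1$, the measure $\kappa$ is *asymptotically $\varepsilon$-near* $\mu$ if a.s. $|r_s(\kappa)-1|<\varepsilon$ for all large $s$. It is *separated* from $\mu$ if, for some $d>0$, the set $\{s:\Delta_s(\kappa)>d\}$ a.s. has positive lower density.

Nearness implies that a.s. every $r_s(\kappa)$ is positive, because one zero ratio makes all later ratios zero.

**DEFINITION 3.3a.** The belief $\tilde\mu$ *accommodates* $\mu$ if for every $\varepsilon\in(0,1)$ it is a finite convex combination of probability measures,

$$
\tilde\mu=\alpha\mu_\varepsilon+\sum_{j=1}^M\beta_j\kappa_j,\qquad\alpha>0,\tag{2}
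$$

with $\mu_\varepsilon$ asymptotically $\varepsilon$-near $\mu$ and every $\kappa_j$ separated from $\mu$. All terms may depend on $\varepsilon$.

For the parametric version, let $(\mu_\theta)_{\theta\in\Theta}$ be a measurable family with prior $F$. When $F(N)>0$, write $\mu_N=F(N)^{-1}\int_N\mu_\theta\,dF$.

**DEFINITION 3.3b.** The set $\Theta$ *accommodates* $\theta_0$ if for every $\varepsilon\in(0,1)$ it has a finite partition $N,N_1,\dots,N_M$ into sets of positive prior probability such that

(i) $\mu_N$ is asymptotically $\varepsilon$-near $\mu_{\theta_0}$;

(ii) each $\mu_{N_j}$ is separated from $\mu_{\theta_0}$.

It accommodates $\theta_0$ *memberwise* if (i) is replaced by the requirement that every $\mu_\theta$ with $\theta\in N$ be asymptotically $\varepsilon$-near $\mu_{\theta_0}$.

*Remark 3.1.* LS print the memberwise condition and pass to (i) in their proof. This step is valid if the date from which nearness holds is common to all $\theta\in N$, since the forecast of $\mu_N$ is an average of its members' forecasts. It is not valid in general (Example A.2).

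**THEOREM A.** *If $\tilde\mu$ accommodates $\mu$, then $\tilde\mu$ weakly merges to $\mu$. Indeed, it merges at every finite horizon.*

**THEOREM B.** *If $\Theta$ accommodates $\theta_0$, then $\mu_\Theta$ merges to $\mu_{\theta_0}$ at every finite horizon.*

## 4. PROOFS OF THEOREMS A AND B

Call a random set of dates $D$ *predictable* if $P_{k-1}$ determines whether $k\in D$.

**LEMMA.** *For every probability measure $\kappa$ and every predictable $D$,*

$$
\sup_s\prod_{k\in D,\ k\le s}r_k(\kappa)\,e^{\Delta_k(\kappa)^2}<\infty\quad\text{a.s.}
$$

*Proof.* Given $P_{k-1}$, let $(p_a)$ and $(q_a)$ be the conditional probabilities of the atoms of $\mathscr P_k$ under $\mu$ and $\kappa$. By Cauchy–Schwarz,

$$
E\big[\sqrt{r_k}\mid P_{k-1}\big]=\sum_a\sqrt{p_aq_a}
\le\Big(\sum_a\min(p_a,q_a)\sum_a\max(p_a,q_a)\Big)^{1/2}
=\sqrt{1-\Delta_k^2}\le e^{-\Delta_k^2/2}.\tag{3}
$$

If $\kappa(P_{k-1})=0$, the expectation is zero and the bound is trivial. Hence the square root of the product is a nonnegative supermartingale starting at 1. Stopping it when it first exceeds $c$ shows that it ever does so with probability at most $1/c$. ∎

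*Proof of Theorem A.* All assertions hold a.s., and $\varepsilon$ and $d$ range over $1/2,1/3,\dots$.

*Step 1: separated components vanish exponentially.* If $\kappa$ is separated, then $\liminf_s\frac1s\sum_{k\le s}\Delta_k(\kappa)^2>0$. The Lemma with $D=\mathbb N$, together with (1), gives

$$
\limsup_s\big(\kappa(P_s)/\mu(P_s)\big)^{1/s}<1.\tag{4}
$$

*Step 2: $r_s(\tilde\mu)\to1$.* We have $\tilde\mu\ge\alpha\mu_\varepsilon$, and the ratios $r_k(\mu_\varepsilon)$ are positive and eventually exceed $1-\varepsilon$. As this holds for every $\varepsilon$, (1) gives

$$
\liminf_s\big(\tilde\mu(P_s)/\mu(P_s)\big)^{1/s}\ge1.\tag{5}
$$

Now fix a decomposition (2). By (4) and (5), $\kappa_j(P_s)/\tilde\mu(P_s)\to0$ for each $j$. So the posterior weight $\pi_s=\alpha\mu_\varepsilon(P_s)/\tilde\mu(P_s)$ tends to 1. Since $r_s(\tilde\mu)=r_s(\mu_\varepsilon)\pi_{s-1}/\pi_s$, we get $\limsup_s|r_s(\tilde\mu)-1|\le\varepsilon$, and $\varepsilon$ is arbitrary.

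*Step 3: the belief errs finitely often.* Apply the Lemma to $\tilde\mu$ and the predictable set $D=\{k:\Delta_k(\tilde\mu)>d\}$. By Step 2 the factors of the product are positive, and all but finitely many exceed $e^{d^2/2}$. The product is bounded, so $D$ is finite. Thus $\Delta_s(\tilde\mu)\to0$.

For horizon $l$, repeat Step 3 for each of the filtrations $\mathscr P_0,\mathscr P_j,\mathscr P_{j+l},\mathscr P_{j+2l},\dots$, with $j=1,\dots,l$. After the first, their ratios are products of $l$ consecutive terms $r_s(\tilde\mu)$, and so also tend to 1. ∎

*Proof of Theorem B.* The identity $\mu_\Theta=F(N)\mu_N+\sum_jF(N_j)\mu_{N_j}$ is a decomposition (2). Apply Theorem A. ∎

## 5. LARGE GAMES WITH INCOMPLETE INFORMATION

Take $\Omega=A^\infty$, partitioned by the histories of length $s$. The parameter space is $(T,\nu)$, with $\mu_t=\mu_{f^t}$, so that $\mu_T=\mu_f$.

**THEOREM C.** *Let the action sets be finite and let $f$ be a Nash equilibrium of the incomplete information game. Suppose that $\mu_f$ accommodates $\mu_{f^t}$, as it does whenever $T$ accommodates $t$. Then for every $\varepsilon>0$ and $l\in\mathbb N$, and for $\mu_{f^t}$-almost every $\omega$, there is a time $S$ such that $f^t|_{\omega^s}$ plays $(\varepsilon,l)$-like a CINE for every $s>S$.*

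*Proof. Step 1: the observer's strategies.* For a history $h=(a^1,\dots,a^s)$ put

$$
w(\sigma_i,h)=\prod_{k\le s}\sigma_i(a^1,\dots,a^{k-1})(a_i^k),
\qquad\text{so that}\qquad
\mu_\sigma(h)=\prod_iw(\sigma_i,h).\tag{6}
$$

Let $g_i(h)$ be the average of the lotteries $f_i^\tau(h)$, with weights proportional to $w(f_i^\tau,h)\,d\nu_i(\tau)$. If the total weight is zero, choose $g_i(h)$ arbitrarily. Induction on the length of $h$ gives

$$
w(g_i,h)=\int w(f_i^\tau,h)\,d\nu_i(\tau).
$$

By independence, $\mu_g=\mu_f$, and every strategy of player $i$ induces the same distribution against $g_{-i}$ as against $f_{-i}$. So $f_i^{t_i}$ is a best response to $g_{-i}$.

*Step 2: continuations.* By Theorem A, almost every $\omega$ has two properties: all its prefixes have positive probability under both $\mu_{f^t}$ and $\mu_g$, and the forecasts of these measures merge along it at every finite horizon. Fix such an $\omega$, and write $x^s=f^t|_{\omega^s}$ and $y^s=g|_{\omega^s}$. Then

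(a) for every $m$, the total variation distance between $\mu_{x^s}$ and $\mu_{y^s}$ on $A^m$ tends to zero;

(b) $x_i^s$ is a best response to $y_{-i}^s$, for every $i$ and $s$.

Statement (a) is merging. For (b), note that by (6) the history $\omega^s$ has positive probability under $(f_i^{t_i},g_{-i})$. A better continuation after it would therefore improve on $f_i^{t_i}$.

*Step 3: limits.* Suppose that for infinitely many $s$ the profile $x^s$ plays $(\varepsilon,l)$-like no CINE. Strategies form a countable product of finite-dimensional simplices, so along a subsequence of these dates $x^s\to x$ and $y^s\to y$ at every history. Probabilities of histories and discounted payoffs are continuous in this topology. Hence $\mu_x=\mu_y$ by (a), and $x_i$ is a best response to $y_{-i}$ by (b).

Because $\mu_x=\mu_y$, each player uses the same lottery under $x$ and $y$ at every history of positive probability. By induction on the length of histories, $(x_i,y_{-i})$ also induces $\mu_y$. So $y_i$ earns as much against $y_{-i}$ as the best response $x_i$ does, and $y$ is a CINE. But $x^s\to x$ and $\mu_x=\mu_y$, so $x^s$ plays $(\varepsilon,l)$-like $y$ far along the subsequence. This is a contradiction. ∎

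*Remark 5.1.* For $n\ge2$ one may assume instead that each player's own belief $\mu_{f|t_i}$ accommodates $\mu_{f^t}$. By (6),

$$
\prod_ir_s(\mu_{f|t_i})=r_s(\mu_f)^{n-1}.
$$

Step 2 of Section 4, applied to each player's belief, gives $r_s(\mu_f)\to1$. Step 3 of that section then gives the merging used above.

## 6. CONCLUSION

Accommodation serves only to show that the one-step likelihood ratio of the belief tends to 1. The inequality that yields this fact also converts it into merging. In a game with independent types and finite action sets, merging at every finite horizon is all that is needed for the limit points of the observer's continuation strategies to be equilibria of the realized game.

## APPENDIX

### A.1. *The Two Conditions Cannot Be Dropped*

Both examples use the following game. Player 2 chooses $b\in\{0,1\}$. His *quiet* type has stage payoff $-b$ and always plays 0. His other types have payoff zero and use lotteries that ignore player 1's actions.

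Player 1 has one type. He chooses $x$ from a set $X\subseteq[0,1]$ with $\inf X=0$ and receives $2xb-x^2$. At each history he selects a maximizer of $2xp-x^2$, where $p$ is his forecast that $b=1$. Provided maximizers exist, this is a Nash equilibrium. His action is a fixed function of the history, so nearness and separation can be checked on player 2's actions alone.

Suppose the quiet type is realized. In any CINE this type plays 0 throughout, so player 1's stage payoff is $-x^2$. A small constant action guarantees player 1 a payoff arbitrarily close to zero. Hence *in any CINE, player 1 chooses $x=0$ with probability one at every date.*

**EXAMPLE A.1 (countable actions).** Let $X=\mathbb Q\cap(0,1]$. With equal probabilities, player 2 is quiet or tosses a fair coin at each date. The forecast $p$ is always positive and rational, so player 1 plays $x=p$. Each type is separated from the other, so both are accommodated, in either sense, with $N$ a singleton. Since $0\notin X$, the game with the quiet type has no CINE.

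**EXAMPLE A.2 (memberwise nearness).** Let $X=\{0,1/4\}$, so that player 1 chooses $1/4$ whenever $p>1/8$. Player 2 has types $k=1,2,\dots$ with prior probabilities $2^{-k}$, and the quiet type $\infty$ with prior probability zero. Independently across dates, type $k$ plays 1 with probability

$$
2^{-s}\ \text{ at dates } s<n_k,\qquad \tfrac12\ \text{ at date } n_k,\qquad \tfrac1{k+1}\ \text{ at later dates}.
$$

Choose the dates inductively, with $n_1=1$ and $n_k\ge2n_{k-1}$. After $n_k-1$ zeros, all finite types $j\ge k$ have the same likelihood, and it exceeds $1/4$. The likelihood of each $j<k$ tends to zero as $n_k\to\infty$, so the posterior of type $k$ tends to $1/2$. Take $n_k$ large enough that this posterior is at least $1/3$.

Every type is accommodated memberwise.

- For $\infty$, take $N=\{\infty\}\cup\{k:1/(k+1)<\varepsilon\}$. The finitely many remaining singletons are separated from $\infty$.
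- For finite $k$, take $N=\{k\}$. Each singleton $j<k$ is separated from $k$. So is the set of all later types, including $\infty$: its forecast is at most $1/(k+2)$ at all large dates outside the set $\{n_1,n_2,\dots\}$, which has density zero.

Yet if the quiet type is realized, then $p\ge1/6$ at every date $n_k$. Weak merging fails, and at those dates player 1 surely chooses $1/4$, which he does in no CINE. Thus both Theorem B and Theorem C fail at this type.

### A.2. *What Holds Without Them*

The first result is in the spirit of the consistency theorem of Doob (1949). It uses one standard fact (Blackwell and Dubins, 1962, Theorem 2): if uniformly bounded variables $Z_s$ tend to zero a.s., then $E[Z_s\mid\mathscr G_s]\to0$ a.s. for any increasing sequence of $\sigma$-fields $\mathscr G_s$.

**PROPOSITION 1.** *If $\Theta$ accommodates each of its points memberwise, then for $F$-almost every $\theta$, $\mu_\Theta$ merges to $\mu_\theta$ at every finite horizon. In particular, if $T$ has this property and the action sets are finite, the conclusion of Theorem C holds for $\nu$-almost every $t$.*

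*Proof.* Write $\Delta_s(\kappa,\kappa')$ for the total variation distance between the one-step forecasts of $\kappa$ and $\kappa'$. Fix $d>0$, and choose $\varepsilon>0$ with $(1-\varepsilon)e^{d^2}>1$. Let $E_\tau$ be the set of $\theta$ such that $\mu_\tau$ is asymptotically $\varepsilon$-near $\mu_\theta$. This relation is jointly measurable in $(\theta,\tau)$, since the family is measurable and there are countably many atoms.

Suppose $E=E_\tau$ has positive prior probability. Draw $\theta$ from $F(\cdot\mid E)$ and then $\omega$ from $\mu_\theta$, so that $\omega$ has law $\mu_E$. Three statements hold almost surely.

1. Eventually $\Delta_s(\mu_\theta,\mu_\tau)\le d$. This is the argument of Step 3 in Section 4, with factors that eventually exceed $(1-\varepsilon)e^{d^2}$.
2. $\limsup_s\Delta_s(\mu_E,\mu_\tau)\le d$. The forecast of $\mu_E$ is the conditional expectation of that of $\mu_\theta$ given $P_{s-1}$. So this follows from convexity and the quoted fact, with $Z_s=(\Delta_s(\mu_\theta,\mu_\tau)-d)^+$.
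3. $\Delta_s(\mu_E,\mu_\Theta)\to0$. Since $\mu_\Theta\ge F(E)\mu_E$, the Lemma with true measure $\mu_E$ and $D=\mathbb N$ shows that these distances are square summable.

Hence $\limsup_s\Delta_s(\mu_\theta,\mu_\Theta)\le2d$ almost surely. Let $B$ be the set of $\theta\in\Theta$ for which this bound fails with positive $\mu_\theta$-probability. We have shown that $F(B\cap E_\tau)=0$ for every $\tau$. By Fubini's theorem,

$$
\int_BF\{\tau:\theta\in E_\tau\}\,dF(\theta)=0.
$$

The integrand is positive by hypothesis, so $F(B)=0$. Now let $d\to0$ along a sequence.

The only hypothesis used was that, for each $\theta$ and $\varepsilon$, the parameters asymptotically $\varepsilon$-near $\theta$ have positive prior probability. This property passes to the coarser filtrations of Section 4, which gives every horizon. Finally, the proof of Theorem C uses accommodation only through merging. ∎

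**PROPOSITION 2.** *Let the action sets be countable and each $u_i^{t_i}$ bounded. Let $f$ be a Nash equilibrium such that $\mu_f$ merges to $\mu_{f^t}$ at every finite horizon. Then, for all $\varepsilon$ and $l$, almost surely $f^t|_{\omega^s}$ eventually plays $(\varepsilon,l)$-like an $\varepsilon$-equilibrium of the realized game.*

*Proof.* Steps 1 and 2 of Section 5 do not use finiteness. By (a), it suffices to show that $y^s$ is eventually an $\varepsilon$-equilibrium. Fix $i$ and $m$, and put

$$
z^s=(x_i^s,y_{-i}^s),\qquad v^s=(y_i^s,x_{-i}^s),\qquad
\rho(\sigma,\sigma')=\sum_{h\in A^m}\sqrt{\mu_\sigma(h)\mu_{\sigma'}(h)}.
$$

By (6) and the inequality of arithmetic and geometric means, applied term by term,

$$
\rho(z^s,y^s)+\rho(v^s,x^s)\ge2\rho(x^s,y^s).
$$

(This is the Pythagorean property of Bar-Yossef et al., 2004.) If two distributions are at total variation distance $\Delta$, then $1-\Delta\le\rho\le\sqrt{1-\Delta^2}$, the upper bound being (3). So (a) gives $\rho(x^s,y^s)\to1$, whence $\rho(z^s,y^s)\to1$. Thus the distance between $\mu_{z^s}$ and $\mu_{y^s}$ on $A^m$ tends to zero for every $m$.

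By discounting, the difference between player $i$'s payoffs under $z^s$ and $y^s$ tends to zero. By (b), the former is his best payoff against $y^s_{-i}$. ∎
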